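\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{Open}{Open question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\dimh}{\mathrm{dim}_{\mathrm{H}}}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\DeclareMathOperator{\real}{real}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{The finite-state point to set principle needs\\ two heads on an oracle tape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

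\begin{abstract}
Mayordomo \cite{May} showed that the Hausdorff dimension of every subset of
$[0,1)$ is a minimum of relativized finite-state dimensions. Her
relativization applies an arbitrary function to the output of a transducer,
whereas the principle of Lutz and Lutz \cite{LL} uses an oracle that the
machine has to read.

We determine when such oracles suffice for finite-state transducers with
one-way input and no time bound. On an oracle tape the principle holds with
two one-way heads and fails with one two-way head. For one head on an infinite
connected graph of bounded degree, it holds exactly when the graph has
unbounded pathwidth. Otherwise some compact set of box dimension $0$ has
dimension $1$ relative to every oracle. We also compute the minimum over tape
oracles of the one-head dimension in base $b$, for every self-similar subset
of $[0,1)$ with more than one point. It is the Hausdorff dimension if the
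ratios, the base-$b$ logarithms of their absolute values, and the differences
of the fixed points are all rational. In every other case it is $1$.
\end{abstract}

\section{Introduction}

Finite-state dimension \cite{DLLM} is the rate at which a finite automaton
must be supplied with information in order to print a sequence \cite{DM}. It
equals $1$ precisely on the Borel normal sequences \cite{BHV}. For Turing
machines, the point-to-set principle of Lutz and Lutz \cite{LL} says that a
suitable oracle brings the supremum of the corresponding rates over a set down
to the Hausdorff dimension of that set.

Mayordomo \cite{May} obtained a finite-state principle by replacing the oracle
with a separator enumerator, an arbitrary function with dense range that turns
the output of the transducer into a real number. Calvert et al.\ \cite{Cal}
studied effective enumerators, and Pulari \cite{Pul} showed that enumerators
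given by invertible Mealy machines leave finite-state dimension unchanged.
Automata that read an actual oracle sequence appear in \cite{BCH}, with a
one-way head, and in \cite{NPS,Shen}, with a head synchronized with the
sequence being described. In \cite{HLLL} there are several heads, but they
read that sequence itself. We know of no earlier point-to-set principle, or
counterexample to one, for automata that read an oracle.

In this paper we find how far Mayordomo's principle can be improved in this
direction. Our transducers have one-way input and no time bound. With two
one-way heads on an oracle tape the principle holds (Theorem \ref{two}). With
a single head it fails, even if the head moves both ways: a compact set of box
dimension $0$ has dimension $1$ relative to every oracle. The covering numbers
of this set at scale $b^{-n}$ can grow just faster than polynomially in $n$,
and this is optimal (Theorem \ref{small}). More generally, one head on an
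infinite connected graph of bounded degree is enough if and only if the graph
has unbounded pathwidth (Theorem \ref{graphs}).

Our main lower bound shows that the failure is common among classical
fractals. Theorem \ref{selfsimilar} gives the best value that one head on a
tape can achieve for each self-similar subset of $[0,1)$ with more than one
point, without any separation condition. This value is the Hausdorff dimension
under an explicit arithmetic condition, and $1$ otherwise. For example, on a
copy $u+vK\subseteq[0,1)$ of the middle-third Cantor set, with $v\ne0$, it is
$\log2/\log3$ if the base is a power of $3$ and $v$ is rational, and $1$ in
all other cases.

Without an oracle, that lower bound follows from known theorems on normal
numbers in self-similar sets. These begin with Cassels and Schmidt
\cite{Cas,Sch}. The relevant general forms are in \cite{HS,ABS} for a ratio
multiplicatively independent of the base, and in \cite{DGW} for irrational
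differences of translations. The new difficulty is that a description can
steer the head to a part of the oracle that suits the point being described.
We bound the number of routes that the head can follow, and prove a large
deviation estimate strong enough to cover all of them at once.

\section{Preliminaries}

Fix a base $b\ge2$ and let $\Sigma=\{0,\ldots,b-1\}$. The value of
$w=w_1\cdots w_n\in\Sigma^*$ is $\real(w)=\sum_iw_ib^{-i}$, and the {\sl cell}
of $w$ is $[\real(w),\real(w)+b^{-n})$. Cells of strings of length $\ell$ are
called {\sl $\ell$-cells}, and we also view them as arcs of $\R/\Z$. The
distance from $y\in\R$ to $\Z$ is $\|y\|$. For $A\subseteq[0,1)$, $N_n(A)$ is
the least number of closed intervals of length $b^{-n}$ that cover $A$.

A {\sl path decomposition} of a finite graph is a sequence of sets of
vertices, called bags, such that the bags containing any one vertex form a
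nonempty interval of the sequence and each edge is contained in some bag. The
{\sl pathwidth} is the least possible size of the largest bag, minus one. An
infinite graph has {\sl bounded pathwidth} if the pathwidths of its finite
subgraphs are bounded. Paths and strips of fixed width have bounded pathwidth,
while the grid $\Z^2$ and the infinite binary tree do not.

A {\sl self-similar system} is a finite family $\Phi$ of maps
$\varphi_i(x)=\rho_ix+(1-\rho_i)y_i$ with $0<|\rho_i|<1$. We call $\rho_i$ the
ratio of $\varphi_i$, and $y_i$ is its fixed point. The {\sl attractor} of
$\Phi$ is the unique nonempty compact set $A$ with $A=\bigcup_i\varphi_i(A)$.

We will use the following published results.
\begin{itemize}
\item[(F1)] For each $m$, every finite graph of large enough pathwidth
contains a subdivision of the complete binary tree of depth $m$. This is the
excluded forest theorem \cite{RS}, together with the fact that minors of
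maximum degree at most $3$ are topological minors \cite{Die}.
\item[(F2)] If $U$ is an infinite set of vertices of a connected locally
finite graph, then the graph contains a ray and infinitely many disjoint
finite paths, possibly trivial, each having exactly its first vertex on the
ray and its last vertex in $U$ \cite[Lemma 8.2.2]{Die}.
\item[(F3)] The attractor of any self-similar system has box dimension equal
to its Hausdorff dimension \cite{Fal}.
\end{itemize}

\section{Finite-state dimension relative to an oracle}

We keep the definition of dimension by approximation from \cite{May}, and let
the transducer inspect an oracle while it works.

\begin{definition}
A {\sl medium} is an infinite connected graph $\Gamma$ of bounded degree, with
a base vertex and a numbering $1,2,\ldots$ of the neighbors of each vertex.
The {\sl tape} is the path on $\N$ with base vertex $0$, where neighbor $1$ is
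always the one on the right. An {\sl oracle} on $\Gamma$ is a function $C$
from its vertices to a finite alphabet.
\end{definition}

\begin{definition}
An {\sl $h$-head transducer} $T$ has finitely many states, among them an
initial state, a halting state and some {\sl reading} states. A {\sl
configuration} consists of a state and the positions of $h$ heads on $\Gamma$.
In each step $T$ sees its state and the oracle letters under its heads. In a
reading state it also consumes the next input symbol, which belongs to
$\Sigma\cup\{\$\}$. From these data a finite table determines the next state,
at most one digit to print, and for each head either the number of a neighbor
to move to or an instruction to stay. A move to a missing neighbor has no
effect.

For $\pi\in\Sigma^*$, start $T$ on input $\pi\$$ with all heads at the base
vertex. If it consumes exactly this input and halts, $T^C(\pi)$ is the string
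printed. Otherwise $T^C(\pi)$ is undefined. A head on the tape is {\sl
one-way} if it never moves left.
\end{definition}

\begin{definition}
A string $\pi$ {\sl describes} $x\in[0,1)$ {\sl at precision $n$} if
$|\real(T^C(\pi))-x|<b^{-n}$. Let $\K^{T,C}_n(x)$ be the least length of such
a string, or $\infty$ if there is none. For $A\subseteq[0,1)$ let
\[\dimfs^{C,h}(A)=\inf_T\,\sup_{x\in A}\,\liminf_n\frac{\K^{T,C}_n(x)}{n},\]
where $T$ ranges over $h$-head transducers. We write $\dimfs^C$ for
$\dimfs^{C,1}$ and $\dimfs^C(x)$ for $\dimfs^C(\{x\})$.
\end{definition}

The transducers of \cite{May} can be simulated without looking at the oracle.
Hence, by the characterization of normality in \cite{May}, a point with
$\dimfs^C(x)=1$ is normal in base $b$.

\begin{observation}\label{trivial}
$\dimh(A)\le\dimfs^{C,h}(A)\le1$ for all $A$, $C$ and $h$.
\end{observation}

\begin{proof}
Copying the input gives the upper bound. If $\dimfs^{C,h}(A)<s$, there are
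families $\mathcal F_n$ of at most $2b^{sn}$ intervals of length $2b^{-n}$
such that each point of $A$ is covered by infinitely many $\mathcal F_n$. So
$\dimh(A)\le s$.
\end{proof}

In lower bounds we adopt the convention that a halted transducer goes on
printing zeros, without reading or moving. This does not change the value of
its output. In a given run, the {\sl configuration at position $t$} is the one
just after the $t$-th digit is printed, or the initial one if $t=0$. The {\sl
cost} of the block of digits $(t,t+\ell]$ is the number of symbols read
between the configurations at positions $t$ and $t+\ell$. The costs of
disjoint blocks add up to at most $|\pi|+1$.

\begin{observation}\label{blocks}
Fix $T$ and $C$. For each configuration $c$, integer $\ell\ge1$ and real
$m\ge0$ there is a union $D(c,\ell,m)$ of at most $12b^m$ $\ell$-cells with
the following property. Suppose that $\pi$ describes $x$ at precision
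$n\ge t+\ell$, that its run has configuration $c$ at position $t$, and that
the block $(t,t+\ell]$ costs at most $m$. Then
$b^tx\bmod1\in D(c,\ell,m)$.
\end{observation}

\begin{proof}
The digits of the block are determined by $c$ and the symbols read. These
symbols form one of at most $4b^m$ strings in $\Sigma^*\cup\Sigma^*\$$. The
point $b^t\real(T^C(\pi))\bmod1$ lies in the cell of the block, so
$b^tx\bmod1$ lies in that cell or in one of its two neighbors.
\end{proof}

Let $\Reach(c,m)$ consist of $c$ and the last configurations of all runs from
$c$ that read at most $m$ symbols, print at most $m$ digits, and end with a
printing step. These runs may be arbitrarily long, and they have exponentially
many possible inputs. Nevertheless, one head on a medium of bounded pathwidth
can reach only polynomially many configurations in this way. The proof uses
the standard fact that deleting a suitable path lowers the pathwidth of a tree
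(see \cite{EST}).

\begin{lemma}\label{growth}
Let $\Gamma$ have bounded pathwidth and let $T$ have one head. There is a
constant $\kappa$ such that $|\Reach(c,m)|\le(m+2)^\kappa$ for every oracle,
every configuration $c$ and every $m\ge0$.
\end{lemma}

\begin{proof}
We may assume that $m$ is an integer. Call a configuration {\sl visible} if
the step taken from it reads or prints. A visible configuration has at most
$b+1$ successors, and any other has exactly one. Give weight $1$ to steps from
visible configurations and weight $0$ to the others. The set $V$ of visible
configurations at distance at most $2m$ from $c$ is finite, and
$|\Reach(c,m)|\le1+(b+1)|V|$.

Assume $V\ne\emptyset$, and take a finite tree of shortest paths from $c$ that
contains $V$ and has all its leaves in $V$. It has the following property.
\begin{itemize}
\item[$(*)$] Each path from the root to a leaf has at most $2m+1$ visible
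vertices. Visible vertices have at most $b+1$ children, and other vertices
have at most one.
\end{itemize}
The head positions in this tree induce a finite subgraph of $\Gamma$. In an
optimal path decomposition of that subgraph, replace each vertex by the
configurations of the tree located at it. This gives a path decomposition of
the tree whose bags have size at most a constant $w$, which depends only on
$\Gamma$ and the number of states.

We prove by induction on $w$ that a rooted tree with $(*)$ and with bags of
size at most $w$ has at most $H^w$ visible vertices, where $H=2(b+1)(2m+1)$.
For $w=0$ there are no vertices. Otherwise discard the empty bags, and choose
one vertex in the first bag and one in the last. Let $P$ be the union of two
root-to-leaf paths through them. Since $P$ is connected, it meets every bag.
So each component left after deleting $P$ has bags of size at most $w-1$, and
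it still satisfies $(*)$. Each component hangs from a vertex of $P$ with at
least two children. Such a vertex is visible and carries at most $b$
components. The number of visible vertices is therefore at most
\[2(2m+1)(1+bH^{w-1})\le H^w.\qedhere\]
\end{proof}

\section{Point to set principles with oracles}

The next lemma is a form of Mayordomo's principle \cite{May} in which the
transducer is the identity. A related coding characterization of dimension is
given in \cite{Miy}. We include the usual covering argument.

\begin{lemma}\label{names}
For every $A\subseteq[0,1)$ there is $F:\Sigma^*\to\Sigma^*$ such that, for
all $x\in A$,
\[\liminf_n\frac1n\min\{|\pi| : |\real(F(\pi))-x|<b^{-n}\}\le\dimh(A).\]
\end{lemma}

\begin{proof}
Let $s=\dimh(A)$. For each $j\ge1$ take a set $W_j$ of strings of length at
least $j$ whose cells cover $A$, with $\sum_{w\in W_j}b^{-(s+1/j)|w|}\le1$.
At most $b^{(s+1/j)n}$ of these strings have length $n$. Name each of them by
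self-delimiting codes for $j$ and $n$ followed by its rank, using
$(s+1/j)n+O(\log(n+1))$ digits. Let $F$ decode these names. Every $x\in A$
lies in the cell of a member of $W_j$ for every $j$.
\end{proof}

Two heads can look up an arbitrary function in an oracle, even though neither
of them is allowed to go back.

\begin{theorem}\label{two}
There is a transducer $T$ with two one-way heads on the tape such that every
$F:\Sigma^*\to\Sigma^*$ equals $T^C$ for some oracle $C$. Consequently, for
every $A\subseteq[0,1)$,
\[\dimh(A)=\min_{C\text{ on the tape}}\dimfs^{C,2}(A),\]
and this single transducer attains the minimum.
\end{theorem}

\begin{proof}
The oracle is a sequence of tables $S_0\#S_1\#S_2\#\cdots$. Table $S_m$ has
$b^m$ entries, numbered from $0$, and each entry is a string followed by a
delimiter. We maintain the following invariant. After a string $\pi$ of length
$m$ has been processed, one head, called active, is at the start of an entry
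$i(\pi)$ of $S_m$, and the other head is at the start of $S_{m+1}$. For $m=0$
it suffices to move one head past the first $\#$.

On reading a digit $a$, the active head passes its current entry and continues
to the end of $S_m$. For each further entry that it passes, the other head
passes $b$ entries. The other head then passes $a$ more entries, and so
arrives at entry
\[i(\pi a)=b\,(b^m-1-i(\pi))+a\]
of $S_{m+1}$. The active head runs on to the start of $S_{m+2}$, and the heads
exchange roles. On reading $\$$, the transducer prints the entry under the
active head and halts.

By induction, $i$ is a bijection from $\Sigma^m$ onto $\{0,\ldots,b^m-1\}$. So
we can store $F(\pi)$ in entry $i(\pi)$ of $S_{|\pi|}$. The formula for
$\dimh(A)$ follows from Lemma \ref{names} and Observation \ref{trivial}.
\end{proof}

With one head the principle fails, and we can locate the size at which the
failure begins.

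\begin{theorem}\label{small}
\leavevmode
\begin{enumerate}
\item Let $\omega:\N\to(0,\infty)$ be nondecreasing and unbounded. There is a
compact set $A\subseteq[0,1)$ of box dimension $0$, with
$N_n(A)\le n^{\omega(n)}$ for all large $n$, such that $\dimfs^C(A)=1$ for
every oracle $C$ on every medium of bounded pathwidth.
\item If $A\subseteq[0,1)$ and $N_n(A)$ is bounded by a polynomial in $n$,
then $\dimfs^C(A)=0$ for some oracle $C$ on the tape.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For $k\ge k_0$, with $k_0$ large, let $p_k$ be the largest power of two
with
\[p_k\le\min\Bigl\{k^2,\ \frac{k\,\omega(2^k)}{2\log_2b}\Bigr\}.\]
Then $p_k$ is nondecreasing, $p_k$ divides $2^k$, and $p_k/k\to\infty$. Given
one string $w_p\in\Sigma^p$ for each power of two $p$, form a real number $x$
as follows. Its first $2^{k_0}$ digits are zero. For $k\ge k_0$, its digits in
$(2^k,2^{k+1}]$ consist of copies of $w_{p_k}$, which we call the blocks of
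stage $k$. The set $A$ of all these numbers is compact. For
$2^k<n\le2^{k+1}$, the first $n$ digits depend only on the $w_p$ with
$p\le p_k$. Hence $N_n(A)\le b^{2p_k}$, which is at most $n^{\omega(n)}$ and
at most $b^{2(\log_2n)^2}$.

Fix $T$, $C$ and $0<\varepsilon<1$, and let $c_0$ be the initial
configuration. Put
\[B_k=\bigcup_{c\in\Reach(c_0,4^k)}D(c,p_k,(1-\varepsilon)p_k).\]
Choose the $w_p$ independently and uniformly. By Lemma \ref{growth}, the
closure of the cell of $w_{p_k}$ meets $B_k$ in $\R/\Z$ with probability at
most $24(4^k+2)^\kappa b^{-\varepsilon p_k}$. These bounds are summable, so we
can fix $x\in A$ for which this happens only finitely often.

Let $n$ be large and let $\pi$ describe $x$ at precision $n$, with $|\pi|<n$.
Consider a block $(t,t+p_k]$ of stage $k$ with $2^k\ge\sqrt n$ and
$t+p_k\le n$. The configuration at position $t$ belongs to $\Reach(c_0,4^k)$.
The point $b^tx\bmod1$ lies in the closure of the cell of $w_{p_k}$, hence
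outside $B_k$. By Observation \ref{blocks} the block costs more than
$(1-\varepsilon)p_k$. These blocks cover all but at most
$2\sqrt n+(\log_2n)^2$ of the first $n$ positions. Therefore
$\liminf_n\K^{T,C}_n(x)/n\ge1-\varepsilon$.

2. Take an integer $d\ge1$ with $N_n(A)\le n^d$ for large $n$. For each large
$g$ there is a list of $g^{2d}$ strings, with repetitions allowed, such that
every point of $A$ is at distance less than $b^{-g^2}$ from the value of one
of them. Write these lists one after another on the tape, with arbitrary lists
for small $g$. Arrange list $g$ as a nested list of depth $2d$, with $g$ items
at each level and a different delimiter for each level. A description gives
$g$ and the $2d$ coordinates of an entry in unary. For each unary symbol the
head advances to the next delimiter of the appropriate level, and at the end
the entry is printed. Thus $\K^{T,C}_{g^2}(x)=O(g)$ for all $x\in A$.
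\end{proof}

Part 1 uses Lemma \ref{growth} only to know that polynomially many
configurations can occur at precision $n$. The same set therefore defeats any
number of heads on the tape if descriptions at precision $n$ must halt in time
polynomial in $n$. In particular, the principle in Theorem \ref{two} has no
polynomial time version.

We can now characterize the media on which one head suffices.

\begin{theorem}\label{graphs}
A medium $\Gamma$ has unbounded pathwidth if and only if
\[\dimh(A)=\min_{C\text{ on }\Gamma}\dimfs^C(A)
\qquad\text{for every }A\subseteq[0,1).\]
\end{theorem}

\begin{proof}
Theorem \ref{small} excludes bounded pathwidth, so let $\Gamma$ have unbounded
pathwidth. Given $F:\Sigma^*\to\Sigma^*$, we construct a one-head transducer
$T$ and an oracle $C$ with $T^C(1^j0\pi)=F(\pi)$ whenever $j\ge1$ and
$|\pi|\le j^2$. Descriptions then grow by only $O(\sqrt{|\pi|}+1)$ symbols,
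and the theorem follows from Lemma \ref{names} and Observation \ref{trivial}.

Deleting $k$ vertices lowers pathwidth by at most $k$. So repeated use of (F1)
gives disjoint subgraphs $B_1,B_2,\ldots$ of $\Gamma$, where $B_m$ is a
subdivided complete binary tree of depth $m$. Apply (F2) to their roots,
obtaining a ray with side paths. Fix an injective code of $\Sigma\cup\{\$\}$
by binary strings of a common length $d$. Select a subsequence of the side
paths, in their order along the ray, such that the $j$-th one leads to the
root of a tree of depth greater than
\[d(j^2+1)+\max_{|\pi|\le j^2}|F(\pi)|.\]

The oracle has five tracks. The first three give directions along a path from
the base vertex to the start of the ray, along the ray, and along the selected
side paths. They also mark the ends of all these finite paths. The fourth
track gives the children of each vertex in the trees. In the $j$-th selected
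tree, the code of $\pi\$$ specifies a branching vertex for each $\pi$ with
$|\pi|\le j^2$. The fifth track holds $F(\pi)$ followed by an end mark, one
letter per vertex, along the path of first children from that vertex. These
paths are disjoint because no string $\pi\$$ is a prefix of another. Within
each track the structures are disjoint, and $\Gamma$ has bounded degree, so a
finite alphabet suffices.

The transducer walks to the ray and uses $1^j0$ to find the $j$-th selected
side path. It follows this path to the tree, descends according to the code of
$\pi\$$, and prints the string stored there.
\end{proof}

\section{One-head dimension of self-similar sets}

The sets in Theorem \ref{small} were built to defeat one head. We now decide
what one head can do on self-similar sets. The lower bounds concern a random
point
\[X=u+v\sum_{i\ge1}a_i\beta^{-i},\]
where $\beta\ge3$, $v\ne0$, the $a_i$ are independent uniform bits, and all
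values of $X$ lie in $[0,1)$. For a set $I$ of indices we write
$a_I=(a_i)_{i\in I}$ and $X_I=v\sum_{i\in I}a_i\beta^{-i}$.

For a real random variable $Y$ with an independent copy $Y'$, let
\[\col_\ell(Y)=\Pr(\|Y-Y'\|<b^{-\ell}).\]
If $B$ is a union of $m$ $\ell$-cells, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Pr(Y\bmod1\in B)\le\sqrt{m\col_\ell(Y)}.
\end{equation}
The Fej\'er kernel of order $N=\lfloor b^\ell/2\rfloor$ is nonnegative, and it
is at least $4N/\pi^2$ where $\|y\|\le b^{-\ell}$. Taking its expectation at
$Y-Y'$ gives
\begin{equation}\label{fejer}
\col_\ell(Y)\le10\,b^{-\ell}\sum_{|k|\le b^\ell}|\E\,e^{2\pi\mathrm{i}kY}|^2.
\end{equation}

The following condition says that most blocks of digits of $X$ are randomized
by a set of bits, and that no bit is used for too many blocks.

\begin{definition}
$X$ is {\sl dispersed} if for every $0<\varepsilon<1/8$ there is an integer
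$\alpha\ge1$ such that the following holds for infinitely many $\ell$. There
is a set $G\subseteq\N$ of lower density at least $1-\varepsilon$, and for
each $j\in G$ a partition of the positive integers into a finite initial
segment $O_j$, a finite set $I_j$ and a remainder $R_j$, such that
\begin{itemize}
\item[(a)] no index belongs to more than $\ell^\alpha$ of the sets $I_j$;
\item[(b)] $\col_\ell(b^{j\ell}X_{I_j})\le b^{-(1-\varepsilon)\ell}$;
\item[(c)] the possible values of $b^{j\ell}X_{R_j}\bmod1$ meet at most
$b^{\varepsilon\ell}$ $\ell$-cells.
\end{itemize}
\end{definition}

We need a tail bound for events with overlapping dependence. The entropy
argument below follows Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS},
except that each event may also depend on an initial segment of the bits.

\begin{lemma}\label{tail}
Let $0<p<1$. For $0\le j<N$, let $F_j$ be an event determined by $a_{O_j}$ and
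$a_{I_j}$, where $O_j$ is a finite initial segment and $I_j$ is a finite set
disjoint from it. Suppose that $\Pr(F_j\mid a_{O_j})\le p$ always, and that no
index belongs to more than $r$ of the sets $I_j$. Then the probability that at
least $\varepsilon N$ of the events occur is at most
$(2p^\varepsilon)^{N/r}$.
\end{lemma}

\begin{proof}
Let $E$ be the event in question, and assume $\Pr(E)>0$. Compute all
entropies, in bits, under the distribution conditioned on $E$. The numbers
$d_i=1-H(a_i\mid a_1,\ldots,a_{i-1})$ are nonnegative and have sum
$\log_2(1/\Pr(E))$. Since $O_j$ precedes $I_j$, the chain rule gives
\[H(a_{I_j}\mid a_{O_j})\ge|I_j|-\sum_{i\in I_j}d_i.\]
Given $a_{O_j}$, at most $p2^{|I_j|}$ values of $a_{I_j}$ make $F_j$ occur.
Revealing first whether $F_j$ occurs, we get
\[H(a_{I_j}\mid a_{O_j})\le1+|I_j|-\Pr(F_j\mid E)\log_2(1/p).\]
Compare the two bounds and sum over $j$. As
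$\sum_j\Pr(F_j\mid E)\ge\varepsilon N$, this yields
$\varepsilon N\log_2(1/p)\le N+r\log_2(1/\Pr(E))$.
\end{proof}

\begin{lemma}\label{criterion}
If $X$ is dispersed and $C$ is an oracle on a medium of bounded pathwidth,
then $\dimfs^C(X)=1$ almost surely.
\end{lemma}

\begin{proof}
Fix a one-head transducer $T$, its constant $\kappa$, and
$0<\varepsilon<1/8$. Take $\alpha$ and a large $\ell$ as in the definition,
and put $r=\ell^\alpha$ and $M=r\ell$. For $n=JM$ let $E_J$ be the event
\[\K^{T,C}_n(X)+1\le(1-8\varepsilon)n.\]
We show that $\Pr(E_J)\le2^{-J}$ for large $J$. Since $\K^{T,C}_n$ is
nondecreasing in $n$, the Borel--Cantelli lemma then gives
$\liminf_n\K^{T,C}_n(X)/n\ge1-8\varepsilon$ almost surely. This suffices,
because only countably many $T$ and $\varepsilon$ need be considered.

Split the first $n$ positions into $J$ {\sl segments} of length $M$, and also
into $N=rJ$ blocks of length $\ell$, both numbered from $0$. The {\sl route}
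of a description is the sequence $(c_0,\ldots,c_{J-1})$, where $c_g$ is the
configuration at position $gM$.

\begin{claim}\label{routes}
Descriptions $\pi$ with $|\pi|+1\le n$ have at most $(3M+3)^{(\kappa+1)J}$
different routes.
\end{claim}

The costs $m_0,\ldots,m_{J-1}$ of the segments have sum at most $n$, so there
are at most $\binom{n+J}{J}\le(3M+3)^J$ choices for them. We have
$c_{g+1}\in\Reach(c_g,m_g+M)$. By Lemma \ref{growth} and the inequality of
arithmetic and geometric means, each choice allows at most
$\prod_g(m_g+M+2)^\kappa\le(2M+2)^{\kappa J}$ routes. This proves the claim.

\begin{claim}\label{oneroute}
For large $J$ and each fixed route, the probability that $E_J$ is witnessed by
a description with that route is at most $2^{(1-\varepsilon^2\ell/2)J}$.
\end{claim}

Consider such a witness. Call block $j$ {\sl cheap} if $j\in G$, its cost is
at most $(1-4\varepsilon)\ell$, and its segment costs at most $M/\varepsilon$.
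The first condition fails for at most $2\varepsilon N$ blocks when $J$ is
large. The second fails for at most
$\frac{1-8\varepsilon}{1-4\varepsilon}N\le(1-4\varepsilon)N$ blocks, and the
third for at most $\varepsilon N$. So at least $\varepsilon N$ blocks are
cheap.

If block $j$ is cheap and lies in segment $g$, Observation \ref{blocks} puts
$b^{j\ell}X\bmod1$ in
\[B_g=\bigcup_{c\in\Reach(c_g,M/\varepsilon)}D(c,\ell,(1-4\varepsilon)\ell).\]
This set is determined by the route, and it has at most
$12(M/\varepsilon+2)^\kappa b^{(1-4\varepsilon)\ell}$ cells. For each block
$j\in G$, lying in segment $g$, let $B'_j$ be the union of the cells in (c),
and let $F_j$ be the event
\[b^{j\ell}X_{I_j}\in B_g-B'_j-b^{j\ell}(u+X_{O_j})\pmod1.\]
For $j\notin G$ let $F_j$, $O_j$ and $I_j$ be empty. Then $F_j$ occurs for
every cheap block $j$.

A translate of the difference of two cells meets at most three cells. So (b),
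(c) and \eqref{cs} give
\[\Pr(F_j\mid a_{O_j})\le6(M/\varepsilon+2)^{\kappa/2}\,b^{-\varepsilon\ell}
\le2^{-\varepsilon\ell/2},\]
because $M$ is polynomial in $\ell$ and $\ell$ is large. The claim now follows
from (a) and Lemma \ref{tail}.

By Claims \ref{routes} and \ref{oneroute},
\[\Pr(E_J)\le\bigl((3M+3)^{\kappa+1}\,2^{1-\varepsilon^2\ell/2}\bigr)^J,\]
which is at most $2^{-J}$ if $\ell$ was chosen large enough.
\end{proof}

We verify dispersion in two situations. The first is handled by averaging over
dilations, an idea used in \cite{HS,Hoc}.

\begin{lemma}\label{independent}
If $\log_b\beta$ is irrational, then $X$ is dispersed.
\end{lemma}

\begin{proof}
Fix $\varepsilon$ and let $\ell$ be large. Write $b^{j\ell}=\beta^{m_j+z_j}$
with $m_j\in\N$ and $z_j\in[0,1)$. The $m_j$ increase strictly, and the $z_j$
are equidistributed. When $m_j\ge\ell^2$, put
\[O_j=[1,m_j-\ell^2],\qquad I_j=(m_j-\ell^2,m_j+\ell^2],\qquad
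R_j=(m_j+\ell^2,\infty).\]
Then (a) holds with $\alpha=3$. Also
$|b^{j\ell}X_{R_j}|\le|v|\beta^{1-\ell^2}<b^{-\ell}$, which gives (c).

The variable $b^{j\ell}X_{I_j}$ is distributed as $v\beta^{z_j}Y$, where $Y$
is the sum of a uniformly random subset of
$\{\beta^s:-\ell^2\le s<\ell^2\}$. Two independent subsets agree on all
$s\ge0$ with probability $2^{-\ell^2}$. Otherwise their sums differ by at
least $1/2$, since $\beta\ge3$. For fixed $|y|\ge1/2$, the set of $z\in[0,1)$
with $\|v\beta^zy\|<b^{-\ell}$ has measure $O(b^{-\ell})$, with a constant
depending only on $v$ and $\beta$. Hence
\[\int_0^1\col_\ell(v\beta^zY)\,dz\le2^{-\ell^2}+O(b^{-\ell})=O(b^{-\ell}).\]
The integrand is a step function. So the set where it exceeds
$b^{-(1-\varepsilon)\ell}$ is a finite union of intervals, of total length
$O(b^{-\varepsilon\ell})\le\varepsilon$. By equidistribution, (b) holds for a
set of $j$ of density at least $1-\varepsilon$.
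\end{proof}

In the second situation $v$ is an arbitrary irrational number, so its digits
may imitate rationals for extremely long stretches. Such stretches would
violate (a) if we included them in $I_j$, so we put them in the remainder. We
then choose the scale $\ell$ so that their denominators are negligible.

\begin{lemma}\label{dependent}
If $\beta=b^d$ for an integer $d$ and $v$ is irrational, then $X$ is
dispersed.
\end{lemma}

\begin{proof}
Fix $\varepsilon$. Put $\theta_s=v\beta^s$ for $s\in\Z$, and
$\gamma=\cos(\pi/(2\beta))<1$. Choose $0<\eta<1/2$ such that
\begin{equation}\label{eta}
\sum_{m\le\eta L}\binom Lm(2\beta)^m\le\beta^{\varepsilon L/2}
\qquad\text{for all }L\ge1,
\end{equation}
and then an integer $q$ with $\gamma^{\eta q}\le1/\beta$. Let $p$ be any
sufficiently large integer, and put $L=p^{q+1}$.

{\sl Finding the rational stretches.} Put $s_0=0$, and call the set of
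integers $s<-2L$ gap $0$. For $i=1,\ldots,q$ in turn, search for integers
$r_i$ and $k_i$ with
\[s_{i-1}\le r_i<s_{i-1}+L^3,\qquad1\le k_i\le\beta^{p^i},\qquad
\|k_i\theta_{r_i}\|<\beta^{-3L}.\]
Stop if there are none. Otherwise, as $k_i\theta_{r_i}$ is irrational, there
are an integer $s_i\ge r_i+3L$ and a real $\delta_i$ with
$1/\beta\le|\delta_i|<1$ such that
\begin{equation}\label{stretch}
k_i\theta_s\equiv\beta^{s-s_i}\delta_i\pmod1\qquad\text{for all }s\ge r_i.
\end{equation}
Call the set of integers in $[r_i,s_i-2L)$ gap $i$.

If search $i$ fails, put $P=p^i$ and $S=s_{i-1}+L^3$. If all $q$ searches
succeed, put $P=L$ and $S=s_q$. In both cases let $I$ be the set of integers
$s<S$ outside the gaps, and let $\ell=dP$. Thus $b^\ell=\beta^P$ and
$\ell\ge p$.

The coefficient of $a_m$ in $b^{j\ell}X$ is $\theta_{jP-m}$. Let
$G=\{j:jP\ge S\}$. For $j\in G$, assign the index $m$ to $O_j$ if
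$jP-m\ge S$, to $I_j$ if $jP-m\in I$, and to $R_j$ if $jP-m$ lies in a gap.

{\sl Conditions (a) and (c).} Each index belongs to at most
\[|I|\le(q+1)(L^3+2L)\le L^4\le\ell^{4q+4}\]
of the sets $I_j$. This is (a), with $\alpha=4q+4$. Let $Q$ be the product of
the $k_i$ that were found, so that $Q\le\beta^{2P/p}$. By \eqref{stretch}, the
sum of the $\theta_s$ over any subset of the union of the gaps is within
$(q+|v|)\beta^{-2L}<\beta^{-P}$ of $Q^{-1}\Z$. These sums meet at most
$3Q\le\beta^{\varepsilon P}$ cells, which is (c).

For (b), let $Y$ be the sum of the $\theta_s$ over a uniformly random subset
of $I$. It has the distribution of $b^{j\ell}X_{I_j}$ for every $j\in G$. Say
that $s$ {\sl damps} $k$ if $\|k\theta_s\|\ge1/(2\beta)$. Then
\begin{equation}\label{damp}
|\E\,e^{2\pi\mathrm{i}kY}|=\prod_{s\in I}|\cos\pi k\theta_s|
\le\gamma^{\#\{s\in I\,:\,s\text{ damps }k\}}.
\end{equation}

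{\sl Condition (b) when search $i$ fails.} Let $1\le k\le\beta^P$. The
interval $[s_{i-1},S)$ is contained in $I$, and
$\|k\theta_s\|\ge\beta^{-3L}$ throughout it. If $s$ does not damp $k$, then
$\|k\theta_{s+1}\|=\beta\|k\theta_s\|$. So among any $3L$ consecutive integers
of this interval, one damps $k$. The right side of \eqref{damp} is therefore
at most $\gamma^{\lfloor L^2/3\rfloor}\le\beta^{-L}$, and \eqref{fejer} gives
\[\col_\ell(Y)\le30\beta^{-P}\le\beta^{-(1-\varepsilon)P}.\]

{\sl Condition (b) when all searches succeed.} Now $P=L$, and $I$ contains the
$q$ disjoint intervals $W_i=[s_i-L,s_i)$. Call $k\in[1,\beta^L]$ {\sl
$i$-exceptional} if fewer than $\eta L$ members of $W_i$ damp it. We count
these $k$ by an Erd\H{o}s--Kahane argument (see \cite{PSS}).

For $0\le m\le L$ let $z_m\in[-1/2,1/2)$ be congruent to $k\theta_{s_i-L+m}$
modulo $1$. For $m<L$, the integer $e_m=\beta z_m-z_{m+1}$ satisfies
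$|e_m|\le\beta$, and it is zero unless $s_i-L+m$ damps $k$. Moreover,
\[z_0=\sum_{m<L}e_m\beta^{-m-1}+\beta^{-L}z_L.\]
By \eqref{eta}, the points $k\theta_{s_i-L}\bmod1$ with $k$ $i$-exceptional
lie in at most $\beta^{\varepsilon L/2}$ arcs of length $\beta^{-L}$.

Suppose that $k\theta_{s_i-L}$ lies in a given one of these arcs. Multiplying
by $k_i$ and using \eqref{stretch}, we find that $k\beta^{-L}\delta_i$ lies in
a given arc of length $k_i\beta^{-L}$. The numbers $k\beta^{-L}\delta_i$, for
$1\le k\le\beta^L$, are at least $\beta^{-L-1}$ apart and lie in an interval
of length less than $1$. So each arc accounts for at most
$\beta k_i+2\le2\beta^{1+L/p}$ values of $k$.

Altogether, at most $2q\beta^{1+L/p+\varepsilon L/2}$ values of $k$ are
exceptional for some $i$. For every other $k\in[1,\beta^L]$, the right side of
\eqref{damp} is at most $\gamma^{q\eta L}\le\beta^{-L}$. By \eqref{fejer},
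\[\col_\ell(Y)\le10\beta^{-L}\bigl(3+4q\beta^{1+L/p+\varepsilon L/2}\bigr)
\le\beta^{-(1-\varepsilon)L}\]
for large $p$. So (b) holds in both cases. Since $\ell\ge p$ and $p$ is
arbitrarily large, $X$ is dispersed.
\end{proof}

These two situations account for all self-similar systems outside the
following class.

\begin{definition}
A self-similar system is {\sl $b$-arithmetic} if all the numbers $\rho_i$,
$\log_b|\rho_i|$ and $y_i-y_j$ are rational.
\end{definition}

\begin{theorem}\label{selfsimilar}
Let $A\subseteq[0,1)$ have more than one point and be the attractor of a
self-similar system $\Phi$. Then
\[\min_{C\text{ on the tape}}\dimfs^C(A)=
\begin{cases}
\dimh(A)&\text{if $\Phi$ is $b$-arithmetic,}\\
1&\text{otherwise.}
\end{cases}\]
In the second case, for every oracle $C$ on any medium of bounded pathwidth
there is $x\in A$ with $\dimfs^C(x)=1$.
\end{theorem}

\begin{proof}
Suppose first that $\Phi$ is $b$-arithmetic, and let $s=\dimh(A)$. Write
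$b=b_0^d$, where the integer $b_0$ is not a perfect power. Then
$\rho_i=\pm b_0^{-k_i}$ with positive integers $k_i$. Let $k=\max_ik_i$ and
$u=y_1\in A$. The set $A_0=A-u$ is the attractor of maps
$x\mapsto\rho_ix+\tau_i$, where all $\tau_i$ lie in $Q^{-1}\Z$ for some
integer $Q$.

Given $x\in A_0$ and $t\in\N$, follow an address of $x$ for as long as the sum
$m$ of the exponents $k_i$ stays at most $dt$. This gives
$x=\tau\pm b_0^{-m}x'$ with $x'\in A_0$, $\tau\in(Qb_0^m)^{-1}\Z$ and
$0\le dt-m<k$. Hence $b^tx\bmod1$ always belongs to
\[B=\bigcup_{0\le j<k}\ \bigcup_{\pm}\ (Q^{-1}\Z\pm b_0^jA_0)\bmod1.\]
This is a finite union of similar copies of $A$, reduced modulo $1$. By (F3),
for each $\varepsilon>0$ and all large $\ell$ it meets at most
$b^{(s+\varepsilon)\ell}$ $\ell$-cells.

Let $C$ be the base-$b$ expansion of $u$. For $x\in A$, the $\ell$-cell of
$b^tx\bmod1$ is determined by that of $b^tu\bmod1$, that of
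$b^t(x-u)\bmod1$, and one carry bit. So a transducer can print each successive
block of $\ell$ digits of $x$ from the next $\ell$ digits of $C$ and
$\lceil(s+\varepsilon)\ell\rceil+1$ input symbols. Thus
$\dimfs^C(A)\le s+\varepsilon+2/\ell$. Letting $\ell\to\infty$ and
$\varepsilon\to0$, and using Observation \ref{trivial}, we get
$\dimfs^C(A)=s$.

Now suppose that $\Phi$ is not $b$-arithmetic.

\begin{claim}
There are compositions $f_0\ne f_1$ of maps of $\Phi$ with a common ratio
$1/\beta$, where $\beta\ge3$, such that either $\log_b\beta$ is irrational, or
$\beta$ is an integer power of $b$ and $f_1(0)-f_0(0)$ is irrational.
\end{claim}

If $\varphi$ and $\psi$ have ratios $\rho,\sigma$ and fixed points $y,z$, then
their two compositions differ by a constant:
\[\varphi\psi-\psi\varphi=(1-\rho)(1-\sigma)(y-z).\]
Since $A$ is not a point, we can number the maps so that $y_1\ne y_2$. We do
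so with $y_1-y_2$ irrational if this is possible.

If some $\log_b|\rho_j|$ is irrational, put $\varphi=\varphi_1^2$ and
$\psi=\varphi_2^2$, and take $f_0=\varphi\psi\varphi_j^{2N}$ and
$f_1=\psi\varphi\varphi_j^{2N}$. Then $\log_b\beta$ is rational for at most
one $N$, so every large enough $N$ works.

Otherwise choose an even $N>0$ such that every $\rho_i^N$ is an integer power
of $b$, and put $\varphi=\varphi_1^N$ and $\psi=\varphi_2^N$. If $y_1-y_2$ is
irrational, take $f_0=\varphi\psi$ and $f_1=\psi\varphi$. If it is rational,
then so are all differences of fixed points, and some $\rho_j$ must be
irrational. In that case take $f_0=\varphi_j\varphi\psi\varphi_j^{N-1}$ and
$f_1=\varphi_j\psi\varphi\varphi_j^{N-1}$, whose difference is a nonzero
rational multiple of $\rho_j$. In both cases $\beta$ is an integer power of
$b$ and $\beta\ge b^2\ge4$. This proves the claim.

The attractor of $\{f_0,f_1\}$ is contained in $A$. It is the set of values of
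$X$ for $u=\beta f_0(0)/(\beta-1)$ and $v=\beta(f_1(0)-f_0(0))$. By Lemma
\ref{independent} or Lemma \ref{dependent}, $X$ is dispersed. By Lemma
\ref{criterion}, for each oracle $C$ on a medium of bounded pathwidth we have
$\dimfs^C(X)=1$ almost surely.
\end{proof}

If $K$ is the middle-third Cantor set, then $u+vK$ is the attractor of two
maps with ratio $1/3$ and fixed points $u$ and $u+v$. This gives the example
in the introduction.

\begin{corollary}
Let $v\ne0$ and $u+vK\subseteq[0,1)$. The minimum of $\dimfs^C(u+vK)$ over
oracles on the tape is $\log2/\log3$ if $b$ is a power of $3$ and $v$ is
rational, and it is $1$ otherwise.
\end{corollary}

\section{Conclusions and open questions}

The enumerator in the finite-state point-to-set principle can be replaced by
an oracle tape with two one-way heads, or by one head on a medium of unbounded
pathwidth. It cannot be replaced by one head on a medium of bounded pathwidth.
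On a self-similar set, one head on a tape either reaches the Hausdorff
dimension, using the oracle only to undo a translation, or achieves no
compression at all.

For general sets we have not identified the quantity that one head computes.

\begin{Open}
Is there a geometric formula for the infimum of $\dimfs^C(A)$ over oracles on
the tape, valid for every compact $A\subseteq[0,1)$? Does every medium of
bounded pathwidth give the same value?
\end{Open}

\end{document}
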